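# Exactness of Kikuchi Approximations: All Marginals or None

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kikuchi method approximates the marginals of a product distribution by the stationary points of a free energy built from a collection of regions. Pakzad and Anantharam showed that the method is exact when the minimal graph of the regions is loop-free, and later that the converse holds for generic potentials. The converse concerns the solution as a whole, uses the Möbius overcounting factors, and lets the potentials vary on every region.

In this paper we allow arbitrary real overcounting factors and strengthen the converse in two ways. First, for each fixed positive distribution we give a finite necessary and sufficient condition for exactness when only the single-site fields vary. For pairwise models this is a linear condition on the connected sets of the model graph, and it can hold even when no junction tree fits inside the regions. Our main result is then a dichotomy for connected collections of regions. Either the minimal graph is loop-free and the factors are the Möbius ones, or, for almost all potentials, *every entry of every belief at every stationary point is wrong*, and so is the free energy. This includes stationary points on the boundary of the constraint set.

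## 1 Background

Let $V=\{1,\dots,N\}$ with $N\ge2$, and let $\mathbf x=(x_i)_{i\in V}$, where $x_i\in\{0,\dots,q_i-1\}$ and $q_i\ge 2$. For a real function $\theta(\mathbf x)$, the negative of the energy, the Boltzmann distribution is
$$B^\theta(\mathbf x):=e^{\theta(\mathbf x)}/Z(\theta).$$
It uniquely minimizes the variational free energy $-\sum_{\mathbf x}b(\mathbf x)\theta(\mathbf x)-S(b)$, where $S$ is the entropy. The minimum value is $-\ln Z(\theta)$.

Let $R$ be a collection of nonempty subsets of $V$, called *regions*, which cover $V$. As in the exactness results of [5], we assume throughout that a nonempty intersection of two maximal regions is again a region. We use the following notation:

- $\bar R$ is the collection of all nonempty subsets of regions.
- $\Gamma$ is the graph on $V$ that joins two indices when some region contains both.
- $\mathcal U$ is the vector space of functions $\theta(\mathbf x)=\sum_{r\in R}\theta_r(\mathbf x_r)$.

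"Almost all" refers to Lebesgue measure. It makes no difference whether this is taken on $\mathcal U$ or on the tables $\theta_r$. We will often use the fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere.

## 2 Weighted Kikuchi Approximations and Their Exactness

Let $\Delta_R^K$ be the polytope of families $b=\{b_r\}_{r\in R}$ of probability distributions such that $b_t$ is the marginal of $b_r$ whenever $t\subset r$. Given real *weights* $c_r$, the Kikuchi free energy is
$$F_\theta^K(b):=\sum_{r\in R}\sum_{\mathbf x_r}b_r(\mathbf x_r)\bigl(-\theta_r(\mathbf x_r)+c_r\ln b_r(\mathbf x_r)\bigr).\tag{1}$$
For $t\in\bar R$ put
$$a_t:=\sum_{r\in R:\,t\subseteq r}c_r .$$
The *Möbius weights*, used in [5], are determined by $a_r=1$ for all $r\in R$. General weights are studied in [4] and include the tree-reweighted approximations.

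Pakzad and Anantharam [5] prune the Hasse diagram of $R$ to a minimal graph $S_R$. We need two of their results.

- $S_R$ is loop-free iff the maximal regions can be put on a junction tree [5, Propositions 5 and 6].
- In that case, with Möbius weights, the marginals of $B^\theta$ are the unique minimizer of (1), and the minimum is $-\ln Z(\theta)$ [5, Theorem 7 and Corollary 8].

When $S_R$ has a loop, [5, Corollary 9] gives *some* potentials for which *some* marginal is wrong. The authors conjectured that exactness fails generically, and they established a generic converse in [6].

More is known in special cases of the Bethe approximation. Weiss [12] computes the error on a single loop, and Wainwright, Jaakkola and Willsky [10] bound it through reparameterization. Watanabe [11] shows that for unfrustrated Ising models the optimal Bethe value is exact only on forests.

A generic converse leaves two questions open. It does not exclude that the quantities of interest, such as the single-site marginals, are exact while others are wrong. It is also silent about a given interaction. For example, the pairwise models form a null subset of $\mathcal U$ as soon as some region has three elements. Theorem 10 answers the first question and Theorem 4 the second, both for arbitrary weights.

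## 3 Stationary Points

We begin with a standard fact on signed extensions (cf. [9]).

**Lemma 1.** *A consistent family of real tables $\{b_r\}$ with a common total mass is the family of marginals of a signed measure on configurations.*

*Proof.* Suppose $\emptyset\ne t\subseteq r\cap r'$, and choose maximal regions $m\supseteq r$ and $m'\supseteq r'$. The $t$-marginals of $b_r$ and $b_{r'}$ both equal that of $b_{m\cap m'}$. Thus $b_t$ is well defined for $t\in\bar R$.

The indicators $\mathbf 1[\mathbf x_t=\mathbf y_t]$, with $t\subseteq V$ and $y_i\neq0$ for all $i\in t$, form a basis of the functions of $\mathbf x$. Those with $t\subseteq r$ form a basis of the functions of $\mathbf x_r$. Prescribe their integrals to be the total mass for $t=\emptyset$, the number $b_t(\mathbf y_t)$ for $t\in\bar R$, and zero otherwise. ∎

Consequently $\langle\theta,b\rangle:=\sum_r\sum_{\mathbf x_r}\theta_rb_r$ depends only on $\theta\in\mathcal U$, and not on its decomposition. This pairing identifies $\mathcal U/\mathbb R$ with the dual of the direction space of $\Delta_R^K$, which consists of the consistent families of mass zero.

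**Definition 1.** A point $b\in\Delta_R^K$ is *stationary* for $\theta$ if it is a critical point of $F^K_\theta$ restricted to the relatively open face of $\Delta_R^K$ that contains $b$.

On each relatively open face the set of zero entries is fixed, so $F_\theta^K$ is analytic there. The definition includes all local minimizers, as well as the positive stationary points sought by generalized belief propagation [13].

Let $\Delta^\circ$ be the set of strictly positive points of $\Delta_R^K$. For $b\in\Delta^\circ$ put
$$\Theta(b)(\mathbf x):=\sum_{r\in R}c_r\ln b_r(\mathbf x_r).$$
The next lemma is the familiar reparameterization property (cf. [10]).

**Lemma 2.** *A point $b\in\Delta^\circ$ is stationary for $\theta$ iff $\theta=\Theta(b)+k$ for a constant $k$. In that case $F_\theta^K(b)=-k$.*

*Proof.* We have $F_\theta^K(b)=\langle\Theta(b)-\theta,b\rangle$. The derivative in a direction $\delta$ is $\langle\Theta(b)-\theta,\delta\rangle$, since each $\delta_r$ has mass zero. Now apply the duality above. ∎

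## 4 Exactness for a Fixed Interaction

Fix a strictly positive distribution $B$. For positive numbers $z=(z_{i,u})$, which represent external fields or independent noisy observations of the variables, put
$$z^{\mathbf x}:=\prod_i z_{i,x_i},\qquad B^z(\mathbf x)\propto B(\mathbf x)z^{\mathbf x}.$$
It is convenient to adjoin the empty region. Let $R^+:=R\cup\{\emptyset\}$ and $c_\emptyset:=1-\sum_{r\in R}c_r$, so that the weights on $R^+$ sum to one.

Let $p$ be a positive distribution on the configurations of a nonempty set $C$. Call $p$ *indecomposable* if it is not a product over a partition of $C$ into two nonempty sets. Its generating polynomial is
$$g_p(z):=\sum_{\mathbf y_C}p(\mathbf y_C)\prod_{i\in C}z_{i,y_i}.$$
This polynomial is homogeneous of degree one in each group $(z_{i,u})_u$ with $i\in C$. Its factors are also homogeneous in each group, so a factorization splits $C$ and makes $p$ a product. Hence $g_p$ is irreducible iff $p$ is indecomposable.

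By unique factorization, every positive distribution is uniquely a product of indecomposable ones. We call these its *blocks* $(C,p)$. Distinct blocks have non-proportional generating polynomials.

**Definition 2.** For a configuration $\mathbf x$ and a block $(C,p)$, let $w_{\mathbf x}(C,p)$ be the sum of $c_r$ over those $r\in R^+$ for which $(C,p)$ is a block of the conditional distribution $B(\,\cdot\mid\mathbf x_r)$ on $V\setminus r$. The weights *cancel the blocks of $B$* if all these sums vanish.

**Lemma 3.** *Let $g_1,\dots,g_m$ be pairwise non-proportional irreducible real polynomials, with nonnegative coefficients and of degree at most one in each variable. If polynomials $P_0,\dots,P_m$ satisfy $P_0+\sum_{j\ge1}P_j\ln g_j=0$ on the positive orthant, then $P_1=\dots=P_m=0$.*

*Proof.* Suppose $P_1\ne0$. Choose a variable $v$ occurring in $g_1$, and write $g_j=\alpha_jv+\beta_j$. If $j\ne1$ and $\alpha_j\ne0$, then $\alpha_1\beta_j-\alpha_j\beta_1$ is a nonzero polynomial. Otherwise $\alpha_jg_1=\alpha_1g_j$, and $g_1$ would divide $\alpha_1$ or $g_j$.

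Fix the other variables at generic positive values. The identity becomes
$$P(v)+\sum_{j:\,\alpha_j\ne0}P_j(v)\ln(v+\rho_j)=0,$$
where $P$ is a polynomial, $P_1(v)\not\equiv0$, and $\rho_1$ differs from every other $\rho_j$. Analytic continuation once around $-\rho_1$ adds $2\pi\sqrt{-1}\,P_1(v)$ to the left side, a contradiction. ∎

**Theorem 4.** *(Exactness for a fixed interaction) For any positive distribution $B$ and any weights, the following are equivalent.*

*A) The weights cancel the blocks of $B$.*

*B) $B^z(\mathbf x)=\prod_{r\in R}B_r^z(\mathbf x_r)^{c_r}$ for all $\mathbf x$ and all $z$.*

*C) $S(B^z)=\sum_{r\in R}c_rS(B^z_r)$ for a set of $z$ of positive measure.*

*If $\ln B\in\mathcal U$, they are also equivalent to:*

*D) The marginals of $B^z$ are stationary for $\theta=\ln B^z$, for a set of $z$ of positive measure.*

*When these conditions hold, the true marginals are stationary and give the exact free energy for every $z$.*

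*Proof.* The fields replace each block $(C,p)$ by $(C,p^z)$, where $p^z(\mathbf x_C)=p(\mathbf x_C)\prod_{i\in C}z_{i,x_i}/g_p(z)$. Since the weights on $R^+$ sum to one,
$$\begin{aligned}\Phi(\mathbf x,z)&:=\ln B^z(\mathbf x)-\sum_{r\in R}c_r\ln B_r^z(\mathbf x_r)\\&=\sum_{r\in R^+}c_r\ln B^z(\mathbf x_{V\setminus r}\mid\mathbf x_r)=\sum_{(C,p)}w_{\mathbf x}(C,p)\ln p^z(\mathbf x_C).\end{aligned}\tag{2}$$
Thus A implies B. By taking expectations and by Lemma 2, B implies C, D and the final assertion.

Assume C. By analyticity, $\sum_{\mathbf x}B(\mathbf x)z^{\mathbf x}\Phi(\mathbf x,z)=0$ for all $z$. By (2) this is a relation of the kind in Lemma 3, among the logarithms of the $g_p$ and of the variables $z_{i,u}$. No $g_p$ is proportional to a variable, since $p>0$ and $q_i\ge2$. The coefficient of $\ln g_p$ is
$$-\sum_{\mathbf x}w_{\mathbf x}(C,p)B(\mathbf x)z^{\mathbf x},$$
and it must vanish. The monomials $z^{\mathbf x}$ are distinct, so A follows.

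Assume D. By Lemma 2 and analyticity, $\Phi(\mathbf x,z)=\kappa(z)$ is independent of $\mathbf x$ for all $z$. Differentiate the first line of (2) in $z$ and average over $\mathbf x$ under $B^z$. The derivative of a log-probability has mean zero, so $\kappa$ is constant.

Now fix $\mathbf x$, set $z_{i,x_i}=1$, and let the other coordinates of $z$ tend to zero. Every probability in the first line of (2) tends to one. Hence $\kappa=0$, which is B. ∎

Theorem 7B of [5] asserts the equivalence of the entropy identity and the product formula for a single distribution. In the presence of loops this needs a qualification such as the one in C. To see this, take the Bethe regions of a triangle and put $D(b):=S(b)-\sum_rc_rS(b_r)$. Then $D=\ln2$ for three equal uniform bits, and $D=-\ln2$ for three uniform bits of even parity.

Mixing each with the uniform distribution gives positive distributions of triples $\mathbf y$ and $\mathbf y'$ with $D=\frac12\ln2$ and $D=-\frac12\ln2$. Take them independent and set $x_i=(y_i,y_i')$. Then $D=0$. However, $\prod_rb_r^{c_r}$ does not depend on $\mathbf y'$, while $b$ does.

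## 5 Graphical Form of the Criterion

Let $G$ be a graph on $V$. The vertex sets of the components of $G-r$ are called the *flaps* of $r$. Write $\partial C$ for the set of neighbors of $C$ outside $C$. A nonempty connected set $C$ is a flap of $r$ iff $\partial C\subseteq r$ and $r\cap C=\emptyset$. Put
$$w(C):=\sum_{r\in R^+:\ C\text{ is a flap of }r}c_r .$$

**Definition 3.** A positive distribution $B$ is a *Markov field* on $G$ if $\ln B$ is a sum of functions on cliques of $G$. It is *fully coupled* if, in addition, there is a configuration $\mathbf x^\circ$ such that, for every edge $ij$, the variables $x_i$ and $x_j$ are dependent given that all the others agree with $\mathbf x^\circ$.

Every positive pairwise model is fully coupled on the graph of its non-additive pair terms. Also, for any prescribed collection of interaction sets, almost all potentials are fully coupled on the graph that joins indices sharing such a set. Indeed, the mixed difference in $x_i,x_j$ at $\mathbf x^\circ=\mathbf 0$ is a nonzero linear functional of the log-potentials.

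**Proposition 5.** *All the numbers $w(C)$ vanish iff*
$$\sum_{r\in R:\ r\cap A\ne\emptyset}c_r=1\quad\text{for every nonempty connected set }A\text{ of }G.\qquad\textbf{(Property (C))}$$
*Property (C) implies the conditions of Theorem 4 for every Markov field on $G$. Conversely, if those conditions hold for one fully coupled Markov field on $G$, then Property (C) holds.*

*Proof.* A connected set $A$ avoids $r$ iff it lies in a flap of $r$, and that flap is unique. Thus
$$\sum_{C\supseteq A}w(C)=\sum_{r\in R^+:\ r\cap A=\emptyset}c_r=1-\sum_{r\in R:\ r\cap A\ne\emptyset}c_r .\tag{3}$$
The first assertion follows by downward induction on $A$.

For a Markov field, $B(\,\cdot\mid\mathbf x_r)$ is the product over the flaps $C$ of $r$ of the conditional distributions on $C$ given $\mathbf x_{\partial C}$. Hence
$$\Phi(\mathbf x,z)=\sum_Cw(C)\ln B^z(\mathbf x_C\mid\mathbf x_{\partial C}),$$
and Property (C) gives condition B.

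Now let $B$ be fully coupled, and let $p_C$ be the conditional distribution on $C$ given $\mathbf x^\circ_{\partial C}$. Any partition of $C$ into two nonempty sets is crossed by an edge $ij$. If $p_C$ were a product over that partition, then $x_i$ and $x_j$ would be independent given that the others agree with $\mathbf x^\circ$. So $p_C$ is indecomposable, and $w(C)=w_{\mathbf x^\circ}(C,p_C)$. This vanishes under condition A. ∎

Property (C) can therefore be tested in polynomial time, by listing the flaps of each region.

Its sufficiency for the entropy identity also follows from the theorem of Yeung, Lee and Ye that the $I$-measure of a Markov field vanishes on disconnected atoms [15], [14, Section 2.3]. Product formulas of this type belong to the theory of imsets [8], [3]. The case $A=V$ is the perfect-correlation test of [13]. What is new here is that the property is forced by a single interaction, however weak, under an arbitrarily small range of fields.

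Recall that a *tree decomposition* of $G$ is a junction tree of sets, called bags, which cover all vertices and edges. The treewidth $\operatorname{tw}(G)$ is the least possible size of a largest bag, minus one.

**Proposition 6.** *Suppose Property (C) holds.*

*A) Some region of nonzero weight has at least $\operatorname{tw}(G)+1$ elements.*

*B) If $a_t\ne0$ for all $t\in\bar R$, then $G$ has a tree decomposition with all bags in $\bar R$.*

*Proof.* A) By the theorem of Seymour and Thomas [7], there are nonempty connected sets $A_1,\dots,A_m$, any two with connected union, such that every set meeting all of them has at least $\operatorname{tw}(G)+1$ elements. Expand
$$\sum_{r\in R^+}c_r\prod_{j=1}^m\bigl(1-\mathbf 1[r\cap A_j=\emptyset]\bigr).$$
Every nonempty subfamily has connected union, so its term vanishes by (3). The sum therefore equals one, and some $r$ with $c_r\ne0$ meets every $A_j$.

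B) Let $C$ be nonempty and connected, with $\partial C\in\bar R\cup\{\emptyset\}$. If no region containing $\partial C$ met $C$, we would have $w(C)=a_{\partial C}\ne0$, where $a_\emptyset:=1$. So there is $v\in C$ with $\partial C\cup\{v\}\in\bar R$.

We now use the usual recursion (cf. [1]), starting from the components of $G$. Give the node $C$ the bag $\partial C\cup\{v\}$, and take as its children the components $C'$ of $C\setminus\{v\}$. Since $\partial C'\subseteq\partial C\cup\{v\}$, the recursion can continue.

The same inclusion shows that the bags containing a vertex form a subtree, whose top is the node where that vertex is chosen. Each edge lies in the bag where its later endpoint is chosen. Joining the roots gives the required tree decomposition. ∎

Part B applies to the cluster variation method, in which $R$ is closed under nonempty intersections and has Möbius weights. There each $t\in\bar R$ lies in a smallest region $r$, and $a_t=a_r=1$. Without the hypothesis on $a_t$ the conclusion can fail.

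**Proposition 7.** *Every Markov field on the cycle $\mathbb Z_6$ satisfies*
$$B=\frac{B_{013}\,B_{124}\,B_{235}\,B_{340}\,B_{451}\,B_{502}}{B_{024}\,B_{135}\,B_{03}\,B_{14}\,B_{25}},\tag{4}$$
*although no tree decomposition of the cycle has all its bags inside these regions.*

*Proof.* Give the sets $T_i=\{i,i+1,i+3\}$ weight $1$, the five sets in the denominator weight $-1$, and the other nonempty pairwise intersections weight $0$. Then $c_\emptyset=0$.

The flaps of $T_i$ are $\{i+2\}$ and $\{i+4,i+5\}$. So the numerator produces each vertex and each edge once as a flap. In the denominator, the two triples produce each vertex once and the three pairs produce each edge once. Thus $w\equiv0$, and Proposition 5 gives (4).

Every tree decomposition has a bag containing some vertex together with all its neighbors: contract the tree edges between nested bags and take a leaf. But no region here contains three consecutive vertices. ∎

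The eight triples are the faces of the seven-vertex torus that avoid one vertex. The cycle bounds this surface, whereas a junction tree would require a triangulated disc.

The same phenomenon occurs with Möbius weights, if isolated variables are added. Take fourteen labels: one for each $T_i$, and four copies of each of the parity classes $\{0,2,4\}$ and $\{1,3,5\}$. Let $\Sigma$ consist of all singletons and pairs of labels, together with the following triples:

- for each parity class, one triple of its copies;
- for each $i$, all six triples formed by $T_i$ and two copies of the class containing $i$;
- for each $i$, four triples formed by $T_i$ and two copies of the other class.

Add an isolated variable for each $\tau\in\Sigma$. For $\sigma\in\Sigma$, let the region $r_\sigma$ consist of the cycle vertices common to all labels in $\sigma$, together with the new variables $\tau\supseteq\sigma$.

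Then $r_\sigma\subseteq r_{\sigma'}$ iff $\sigma'\subseteq\sigma$. So the standing assumption holds, and the Möbius weights are $(-1)^{|\sigma|-1}$. Each new variable has total weight one. Grouping the regions by their nonempty trace on the cycle gives the following totals.

| Trace | Total weight |
|---|---|
| $T_i$ | $1$ |
| a parity class | $4-6+1=-1$ |
| $\{i,i+3\}$ | $-1$ |
| $\{i+1,i+3\}$ | $-4+4=0$ |
| $\{i\}$ | $-6+6=0$ |

These are the weights of (4). So Property (C) holds, and again no tree decomposition fits inside the regions.

## 6 Exactness of Individual Marginals

We now let $\theta$ range over all of $\mathcal U$, as in [5], and assume that $\Gamma$ is connected. Otherwise (1) splits into separate problems on the components of $\Gamma$.

A given $\theta$ may have many stationary points. By Lemma 2, however, the positive stationary points for all $\theta$ together are parameterized by the single convex set $\Delta^\circ$. The Boltzmann distribution for which $b\in\Delta^\circ$ is stationary is
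$$Q^b:=e^{\Theta(b)}/W(b),\qquad W(b):=\sum_{\mathbf x}e^{\Theta(b)(\mathbf x)}.$$
We regard $\Theta$ as an analytic map from $\Delta^\circ$ to $\mathcal U/\mathbb R$; these spaces have the same dimension. We say that $\Theta$ has *full rank* if its derivative is invertible at some point, and hence on a dense open set.

**Definition 4.** A site $i\in V$ is *exact* if $Q^b_i=b_i$ for all $b\in\Delta^\circ$.

We will show that exactness spreads from a site to its neighbors. To handle degenerate weights we need a classical fact about gradient maps, which goes back to Hartman and Nirenberg [2].

**Lemma 8.** *Let $f$ be analytic on a relatively open convex set $\Lambda$, and let its Hessian have maximal rank at $\beta$. If $\gamma\in\Lambda$ and $\gamma-\beta$ lies in the kernel of that Hessian, then $df(\gamma)=df(\beta)$.*

*Proof.* The map $df$ has constant rank near $\beta$. Locally, then, its image is a manifold, and its fiber through $\beta$ is a connected manifold whose tangent spaces are the kernels of the Hessian.

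At every point of this fiber, the image of the Hessian is the tangent space of the image manifold at $df(\beta)$. By symmetry of the Hessian, its kernel is the annihilator of that fixed space. So the fiber is an open subset of an affine subspace. Hence $df$ is constant on an initial part of the segment from $\beta$ to $\gamma$, and by analyticity on the whole segment. ∎

**Proposition 9.** *Suppose $\Theta$ has full rank and the site $i$ is exact. Then $a_t=1$ for all $t\in\bar R$ containing $i$. Moreover $Q^b_r=b_r$ for all $b\in\Delta^\circ$ and all regions $r\ni i$.*

*Proof.* Write $\mathbf x=(u,\mathbf y)$, where $u=x_i$. Call a nonempty set $s\not\ni i$ a *link set* if $s\cup\{i\}\in\bar R$. Let $\Lambda$ be the set of positive consistent families of distributions on the link sets. Lemma 1 applies to this collection too.

A point $b\in\Delta^\circ$ is specified by three pieces of data:

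- the positive distribution $p=b_i$;
- the conditional families $\beta^u\in\Lambda$, given $x_i=u$;
- the positive consistent family $b'=\{b_t:t\in\bar R,\ i\notin t\}$.

The only constraint between them is $\sum_up(u)\beta^u=\beta^*$, where $\beta^*$ is the restriction of $b'$ to the link sets. With the convention $\beta_\emptyset=1$, define
$$L_\beta(\mathbf y):=\prod_{r\ni i}\beta_{r\setminus i}(\mathbf y_{r\setminus i})^{c_r},\qquad M(\mathbf y):=\prod_{r\not\ni i}b_r(\mathbf y_r)^{c_r},\qquad J(\beta):=\sum_{\mathbf y}L_\beta(\mathbf y)M(\mathbf y).$$
The functions $M$ and $J$ depend on $b$ only through $b'$, and
$$Q^b(u,\mathbf y)\propto p(u)^{a_{\{i\}}}L_{\beta^u}(\mathbf y)M(\mathbf y).\tag{5}$$

*Step 1: $J$ is constant on $\Lambda$.* Fix $b'$. Exactness of $i$ says that $p(u)^{a_{\{i\}}-1}J(\beta^u)$ does not depend on $u$. Taking every $\beta^u$ equal to $\beta^*$, with $p$ nonuniform, gives $a_{\{i\}}=1$.

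Now let $\beta\in\Lambda$ be arbitrary. For small $\eta>0$ take
$$p(0)=\eta,\qquad\beta^0=\beta,\qquad\beta^u=\frac{\beta^*-\eta\beta}{1-\eta}\quad(u\neq0).$$
These data are admissible. Letting $\eta\to0$ gives $J(\beta)=J(\beta^*)$. The same construction shows that each map $b\mapsto\beta^u$ is onto $\Lambda$.

*Step 2: the conditional error lies in the kernel of a Hessian.* On $\Lambda$ let
$$f(\beta):=-\sum_{r\ni i}c_rS(\beta_{r\setminus i}).$$
Its derivative and Hessian are
$$df(\beta)\delta=\langle\ln L_\beta,\delta\rangle,\qquad H_\beta(\delta,\delta')=\sum_{r\ni i}c_r\sum_{\mathbf y_{r\setminus i}}\frac{\delta_{r\setminus i}\,\delta'_{r\setminus i}}{\beta_{r\setminus i}} .$$
Let $\gamma^u\in\Lambda$ be the family of marginals of $Q^b(\mathbf y\mid u)=L_{\beta^u}(\mathbf y)M(\mathbf y)/J(\beta^u)$. Differentiate $\ln J$ at $\beta^u$ in any direction $\delta$ of $\Lambda$. Since each table of $\delta$ has mass zero,
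$$0=\sum_{r\ni i}c_r\sum_{\mathbf y_{r\setminus i}}\frac{\gamma^u_{r\setminus i}\,\delta_{r\setminus i}}{\beta^u_{r\setminus i}}=H_{\beta^u}(\gamma^u-\beta^u,\delta).\tag{6}$$
The maps $b\mapsto\beta^u$ are analytic and onto. Therefore the set $\Omega$ of those $b$ for which every $H_{\beta^u}$ has the maximal rank attained on $\Lambda$ is open and dense in $\Delta^\circ$.

*Step 3: the numbers $a_t$.* For $b\in\Omega$, equation (6) and Lemma 8 give $df(\gamma^u)=df(\beta^u)$. So $\ln L_{\gamma^u}-\ln L_{\beta^u}$ is constant in $\mathbf y$. By (5), the distribution $Q=Q^b$ then has the property that
$$\ln Q(\mathbf x)-\sum_{r\ni i}c_r\ln Q_r(\mathbf x_r)\ \text{ is a function of }u\text{ plus a function of }\mathbf y.\tag{7}$$
Since $\Theta$ has full rank, (7) holds for $Q=B^\theta$ with $\theta$ in a nonempty open subset of $\mathcal U$. By analyticity it holds for all $\theta\in\mathcal U$.

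Let $t\in\bar R$ contain $i$, with $|t|\ge2$, and take $\theta=\prod_{j\in t}\mathbf 1[x_j=1]$. Apply to (7) the mixed difference between the values $1$ and $0$ in all the coordinates of $t$. This operator annihilates functions of $u$ and functions of $\mathbf y$, and it sends $\ln Q$ to $1$. It sends $\ln Q_r$ to $1$ if $t\subseteq r$, and to $0$ otherwise. Hence $a_t=1$.

*Step 4: the kernel is zero.* For each variable choose a basis of functions that contains the constant $1$ and is orthonormal under the uniform distribution. Let $\varphi$ run over the products of basis functions whose set $s(\varphi)$ of nonconstant coordinates is a link set. At the uniform family $\beta$, Parseval's identity and Step 3 give
$$H_\beta(\delta,\delta)=\sum_\varphi a_{s(\varphi)\cup\{i\}}\langle\varphi,\delta\rangle^2=\sum_\varphi\langle\varphi,\delta\rangle^2 .$$
This form is positive definite, so a Hessian of maximal rank is invertible. By (6), $\gamma^u=\beta^u$ for all $u$ and all $b\in\Omega$, and by continuity for all $b\in\Delta^\circ$. Together with $Q_i^b=b_i$, this gives $Q_r^b=b_r$ for every $r\ni i$. ∎

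We can now prove the main result.

**Theorem 10.** *(All marginals or none) Let $\Gamma$ be connected and let the weights be arbitrary real numbers. Exactly one of the following holds.*

*A) $S_R$ is loop-free and the weights are the Möbius weights. For every $\theta\in\mathcal U$, minimizing (1) gives the true marginals and the true free energy.*

*B) For almost all $\theta\in\mathcal U$, every stationary point $b\in\Delta_R^K$ satisfies*
$$b_t(\mathbf y_t)\ne B^\theta_t(\mathbf y_t)\ \text{ for all }t\in\bar R\text{ and all }\mathbf y_t,\qquad\text{and}\qquad F_\theta^K(b)\ne-\ln Z(\theta).\tag{8}$$

*Proof.* The second sentence of A follows from the first, as recalled in Section 2. In particular A excludes B. Suppose that the first sentence of A fails. We treat positive and boundary stationary points separately.

*Positive stationary points.* If $\Theta$ does not have full rank, its image is null by Sard's theorem. By Lemma 2, almost no $\theta$ then has a positive stationary point. So assume that $\Theta$ has full rank.

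We claim that no site is exact. Otherwise Proposition 9 and the connectedness of $\Gamma$ make every site exact. Then $a_t=1$ for all $t\in\bar R$, so the weights are the Möbius weights. Moreover $b$ is the family of marginals of $Q^b$ for every $b\in\Delta^\circ$.

It follows that the marginals of $B^\theta$ are stationary for all $\theta$ in a nonempty open set. Choose $\theta$ in this set with $B^\theta$ fully coupled on $\Gamma$. Condition D of Theorem 4 holds, since small fields keep $\theta$ in the open set. Propositions 5 and 6B now give a tree decomposition of $\Gamma$ with bags in $\bar R$.

Each maximal region is a clique of $\Gamma$, so it lies in a bag, and by maximality equals that bag. Contracting the tree edges between nested bags leaves a junction tree of the maximal regions. Thus $S_R$ is loop-free. This contradicts our assumption and proves the claim.

Next consider the analytic function
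$$b\mapsto Q^b_t(\mathbf y_t)-b_t(\mathbf y_t)$$
on $\Delta^\circ$. Permuting the values of each variable preserves $\Delta^\circ$ and commutes with $b\mapsto Q^b$. So if this function vanished identically for one $\mathbf y_t$, it would do so for every $\mathbf y_t$, and every site of $t$ would be exact. Its zero set is therefore null.

For the free energy, Lemma 2 gives $F^K_\theta(b)+\ln Z(\theta)=\ln W(b)$ at a positive stationary point. Since $\langle d\Theta(b)\delta,b\rangle=0$,
$$d\ln W(b)\,\delta=\bigl\langle d\Theta(b)\delta,\ \{Q^b_r-b_r\}_{r\in R}\bigr\rangle .$$
If $\ln W$ vanished identically, then $Q^b_r=b_r$ would hold wherever $d\Theta$ is invertible, and hence everywhere. This is excluded by the claim, so the zero set of $\ln W$ is null too.

The smooth map $\Theta$, between spaces of equal dimension, takes the union of these finitely many null sets to a null set. For $\theta$ outside that set, (8) holds at every positive stationary point.

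*Boundary stationary points.* Let $P$ be one of the finitely many relatively open faces of $\Delta_R^K$ other than $\Delta^\circ$. Some entry $b_r(\mathbf y'_r)$ vanishes throughout $P$. Put $e:=\mathbf 1[\mathbf x_r=\mathbf y'_r]\in\mathcal U$. Then
$$F^K_{\theta+\tau e}=F^K_\theta\quad\text{on }P,\qquad\tau\in\mathbb R.\tag{9}$$

The stationary points in $P$ form a fiber of the gradient map of $-\sum_rc_rS(b_r)$ on $P$, namely the fiber over the restriction of $\theta$ to the directions of $P$. This restriction map is linear and onto. By Sard's theorem, for almost all $\theta$ the fiber is discrete, hence countable. By (9), neither these points nor their free energies change with $\tau$.

The true values do change with $\tau$. First, $\ln Z(\theta+\tau e)$ is strictly increasing. Next, let $E$ be the event $\mathbf x_t=\mathbf y_t$. Then
$$B^{\theta+\tau e}(E)=(1-\lambda_\tau)B^\theta(E\mid e=0)+\lambda_\tau B^\theta(E\mid e=1),$$
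where $\lambda_\tau=B^{\theta+\tau e}(e=1)$ is strictly increasing. This is injective in $\tau$ whenever the covariance of $\mathbf 1_E$ and $e$ under $B^\theta$ is nonzero.

That covariance is analytic in $\theta$, and we check that it is not identically zero. If $\mathbf y_t$ and $\mathbf y_r'$ conflict, it is negative. Otherwise extend both to a configuration $\mathbf y$, and choose $\tilde{\mathbf y}$ differing from $\mathbf y$ at every site. Take
$$\theta=k\sum_{ij\in\Gamma}\bigl(\mathbf 1[\mathbf x_{ij}=\mathbf y_{ij}]+\mathbf 1[\mathbf x_{ij}=\tilde{\mathbf y}_{ij}]\bigr),\qquad k\to\infty,$$
where the sum is over the edges of $\Gamma$. Since $\Gamma$ is connected, $B^\theta$ tends to the uniform distribution on $\{\mathbf y,\tilde{\mathbf y}\}$, and the covariance tends to $1/4$.

Let $\mathcal N$ be the set of $\theta$ for which some stationary point in $P$ violates (8). It is measurable, being the projection of a closed subset of the $\sigma$-compact space $\mathcal U\times P$. We have shown that for almost all $\theta$, the line $\theta+\mathbb Re$ meets $\mathcal N$ in a countable set. By Fubini's theorem $\mathcal N$ is null. This proves B. ∎

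**Corollary 11.** *Suppose $\Gamma$ is connected and $S_R$ has a loop. Then for any weights and almost all potentials, no local minimizer of (1), and no other stationary point, gives the correct probability of any event $x_i=u$. This holds however far $i$ lies from the loop.*

The words "almost all" cannot be removed, since the Bethe approximation is exact for independent variables. The entrywise conclusion also uses the freedom to vary all the potentials. For instance, the Bethe approximation on a cycle with one zero coupling has exact single-site marginals, although Property (C) fails for the remaining path. For a fixed interaction, Theorem 4 therefore concerns the marginals taken together.

Finally, the positive direction of Theorem 4 says that the true marginals are a stationary point with the correct free energy. They are a global minimizer whenever (1) is convex, for example under the conditions in [5, Theorem 1] and [4]. We do not claim this in general, nor for the weights of (4).
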